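\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\laweq}{\overset{\mathrm{d}}{=}}
\newcommand{\lst}{\le_{\mathrm{st}}}
\newcommand{\llr}{\le_{\mathrm{lr}}}
\newcommand{\lhr}{\le_{\mathrm{hr}}}
\newcommand{\lrh}{\le_{\mathrm{rh}}}

\title{Beyond first-order dominance: Pareto distributions, likelihood ratios, and diversification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
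\maketitle

\begin{abstract}
Consider two weighted averages of iid Pareto losses with tail parameter $\alpha$, one having strictly more even weights than the other in majorization order. We show that the more diversified average is larger in the likelihood ratio order if and only if $\alpha\le 1/2$. The hazard rate order has the same threshold, and the reversed hazard rate order holds if and only if $\alpha\le 1$. The thresholds depend neither on the number of losses nor on the weights. Each of these orders is stronger than the first-order dominance known for this model. When the benchmark is a single loss, the reversed hazard rate order extends to all iid non-negative losses whose distribution function is log-concave and inverted concave.
\end{abstract}

\section{Introduction}\label{sec:intro}

Pareto distributions with infinite mean serve as models for catastrophic and operational losses, and for such losses diversification can do harm. Let $X_1,\dots,X_n$ be iid Pareto with tail parameter $\alpha$, and write $S_\theta=\theta_1X_1+\dots+\theta_nX_n$ for non-negative weights adding up to one. Theorem 1 of \citet{CEW} gives the first-order stochastic dominance
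\begin{equation}\label{eq:cew}
X_1\lst S_\theta\qquad\text{for }\alpha\le1 .
\end{equation}
That theorem also covers weakly negatively associated super-Pareto losses and losses triggered by events. Earlier instances of the phenomenon are the case of two Pareto losses with $\alpha=1/2$ in \citet{EMS} and the case of one-sided stable losses in \citet{I05}.

Relation \eqref{eq:cew} has since been extended in two directions. The first enlarges the class of models; see \citet{ALO}, \citet{M25}, \citet{V25}, \citet{CS}, \citet{CLW} and, for L\'evy processes, \citet{LM}. The second compares two diversified portfolios. \citet{CHWZ} proved that
\begin{equation}\label{eq:maj}
S_\eta\lst S_\theta\qquad\text{for $\alpha\le1$, if $\theta$ is majorized by $\eta$},
\end{equation}
and \citet{CHSZ} obtained \eqref{eq:maj} for all inverted concave distributions. These two results are the closest to ours.

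We take a third direction and strengthen the order itself. First-order dominance need not survive conditioning. It does not say which portfolio is worse given that its loss exceeds a retention, stays below the available capital, or falls in a given layer. These three questions correspond to the hazard rate order $\lhr$, the reversed hazard rate order $\lrh$ and the likelihood ratio order $\llr$. Theorem \ref{thm:1} settles all three for iid Pareto losses. For every $n$ and every $\theta$ strictly majorized by $\eta$,
\begin{equation}\label{eq:new}
S_\eta\llr S_\theta\iff S_\eta\lhr S_\theta\iff\alpha\le\tfrac12,
\qquad\qquad
S_\eta\lrh S_\theta\iff\alpha\le1 .
\end{equation}
Thus \eqref{eq:cew} and \eqref{eq:maj} can be improved on their whole parameter range, and a second threshold lies inside that range. To our knowledge, \eqref{eq:new} is new for the comparison with a single loss as well.

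The main difficulty is the passage from two losses to $n$. First-order dominance is preserved by adding any independent loss. For the likelihood ratio order, the corresponding closure theorem requires the added loss to have a log-concave density, which excludes heavy tails. As a substitute we prove, for Pareto losses with $\alpha\le1/2$, a version of the monotonicity theorem that \citet{E65} established for log-concave densities.

Two further results complement \eqref{eq:new}. Theorem \ref{thm:2} gives $X_1\lrh S_\theta$ for iid non-negative losses with a log-concave and inverted concave distribution function. Corollary \ref{cor:1} shows, for Pareto losses with $\alpha\le1/2$, that the relative penalty in Value-at-Risk (VaR) grows with the confidence level, and it sharpens the result of \citet{CEW} on triggering events. The stronger conclusions come with narrower assumptions. We do not treat negatively dependent losses, and Remark \ref{rem:super} shows that our results cannot hold for all super-Pareto distributions.

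Section \ref{sec:main} contains the results and the proof of Theorem \ref{thm:1}. Section \ref{sec:concl} concludes, and Appendix \ref{app} has the remaining proofs.

The following conventions are in force. Monotonicity is meant in the weak sense, $n\ge2$, and $\Delta_n=\{\theta\in[0,1]^n:\sum_i\theta_i=1\}$. Equality in law is denoted by $\laweq$, convolution on $[0,\infty)$ by $*$, and the Laplace transform of $f$ by $\hat f$. A function on an interval is \emph{U-shaped} if it first decreases and then increases, where either part may be absent. A continuous function is U-shaped exactly when all its sublevel sets are intervals.

\section{Stronger dominance for Pareto risks}\label{sec:main}

\subsection{Three stochastic orders and majorization}

For $\alpha>0$, we write $X\sim\mathrm{Pareto}(\alpha)$ if $\p(X>x)=x^{-\alpha}$ for $x\ge1$. The relation $X\lst Y$ means that $\p(X>x)\le\p(Y>x)$ for all $x$.

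\begin{definition}
Let $X$ and $Y$ have distribution functions $F_X$ and $F_Y$. We write
\begin{enumerate}[(i)]
\item $X\lrh Y$ if $F_Y/F_X$ is increasing;
\item $X\lhr Y$ if $(1-F_Y)/(1-F_X)$ is increasing;
\item $X\llr Y$ if there are densities $f_X$ and $f_Y$ such that $f_Y/f_X$ is increasing.
\end{enumerate}
Points where a ratio has the form $0/0$ are ignored.
\end{definition}

These orders say that first-order dominance holds after conditioning each variable to lie in any given set of the form $(-\infty,t]$, $(t,\infty)$ or $[s,t]$, respectively. They are transitive. The order $\llr$ implies both $\lhr$ and $\lrh$, and each of those implies $\lst$; see \citet[Chapter 1]{SS07}. We use Lemma 1.B.44 of that book: if $Z$ is independent of $X$ and $Y$ and has a log-concave distribution function, then
\begin{equation}\label{eq:closure}
X\lrh Y\ \Longrightarrow\ X+Z\lrh Y+Z .
\end{equation}

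For $\theta,\eta\in\Delta_n$, we say that $\theta$ is \emph{majorized} by $\eta$ if, for each $k$, the $k$ largest entries of $\theta$ add up to at most the sum of the $k$ largest entries of $\eta$. We write $\theta\prec\eta$ if, in addition, $\theta$ is not a permutation of $\eta$. In that case $\theta$ is obtained from $\eta$, up to a permutation, by finitely many \emph{transfers}, each of which brings two weights strictly closer together and keeps their sum \citep[Lemma 2.B.1]{MOA}. Every $\theta$ with at least two positive entries satisfies $\theta\prec(1,0,\dots,0)$.

\subsection{The main results}

\begin{theorem}\label{thm:1}
Let $\alpha>0$, let $X_1,\dots,X_n\sim\mathrm{Pareto}(\alpha)$ be independent, and fix $\theta,\eta\in\Delta_n$ with $\theta\prec\eta$.
\begin{enumerate}[(i)]
\item The statements $S_\eta\llr S_\theta$, \ $S_\eta\lhr S_\theta$ \ and \ $\alpha\le1/2$ are equivalent.
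\item We have $S_\eta\lrh S_\theta$ if and only if $\alpha\le1$.
\end{enumerate}
\end{theorem}

For instance, the sample mean $(X_1+\dots+X_n)/n$ increases with $n$ in the likelihood ratio order exactly when $\alpha\le1/2$. A larger average loss is then always stronger evidence of a larger pool. Since the orders are invariant under location-scale changes, Theorem \ref{thm:1} also applies to generalized Pareto distributions with shape parameter $1/\alpha$.

The key step towards part (i) is of interest in risk sharing. It says that when the total loss is larger, so is the loss of every sub-portfolio, in distribution.

\begin{proposition}\label{prop:efron}
Let $\alpha\le1/2$, let $X_1,\dots,X_n\sim\mathrm{Pareto}(\alpha)$ be independent, and let $\theta\in\Delta_n$ have positive entries. For every non-empty proper subset $I$ of $\{1,\dots,n\}$, the conditional law of $\sum_{i\in I}\theta_iX_i$ given $S_\theta=x$ is increasing in $x>1$ with respect to $\lst$.
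\end{proposition}

When the benchmark is a single loss, part (ii) holds well beyond the Pareto family. Following \citet{CHSZ}, we call a distribution function $F$ on $[0,\infty)$ \emph{inverted concave} if $t\mapsto1-F(1/t)$ is concave on $(0,\infty)$. We allow an atom at zero or a positive left endpoint.

\begin{theorem}\label{thm:2}
Let $X_1,\dots,X_n$ be iid and non-negative, with a log-concave and inverted concave distribution function. Then $X_1\lrh\sum_{i=1}^n\theta_iX_i$ for all $\theta\in\Delta_n$.
\end{theorem}

For a distribution with density $p$, the two conditions say that $p/F$ decreases on $\{F>0\}$ and that $x^2p(x)$ increases. The same conditions appear in the work of \citet{CM} on first-order dominance under conditional mean risk sharing. Their Table 1 shows that the infinite-mean Pareto, Fr\'echet, Burr, log-logistic, beta prime and inverse gamma distributions qualify. If $F$ is inverted concave and also concave on $[0,\infty)$, then so is $1-c+cF$ for $c\in(0,1)$. For such $F$, Theorem \ref{thm:2} therefore also covers losses triggered by independent events of equal probability.

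For $\alpha\le1/2$, arbitrary triggering events can be handled, and diversification amounts to multiplying a single loss by an independent factor. We write $\VaR_p$ for the left $p$-quantile.

\begin{corollary}\label{cor:1}
Let $\alpha\le1/2$, let $X,X_1,\dots,X_n\sim\mathrm{Pareto}(\alpha)$ be independent, and let $\theta\in\Delta_n$.
\begin{enumerate}[(i)]
\item We have $S_\theta\laweq WX$ for some $W\ge1$ independent of $X$.
\item As $p$ runs through $(0,1)$, the ratio $\VaR_p(S_\theta)/\VaR_p(X)$ increases from $1$ to $(\sum_i\theta_i^\alpha)^{1/\alpha}$.
\item Let $A_1,\dots,A_n$ be events, jointly independent of $(X_1,\dots,X_n)$ but arbitrarily dependent among themselves. Let $A$ be independent of $X$ with $\p(A)=\sum_i\theta_i\p(A_i)>0$. On $[1,\infty)$, the ratio
\[
x\mapsto\frac{\p\left(\sum_i\theta_iX_i\id_{A_i}>x\right)}{\p(X\id_A>x)}
\]
is at least $1$ and increases to $\sum_i\theta_i^\alpha\p(A_i)/\p(A)$.
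\end{enumerate}
\end{corollary}

The lower bound $1$ in (ii) and (iii) is due to \citet{CEW}. The corollary adds monotonicity, and with it the best possible upper bounds.

\subsection{Proof of Theorem \ref{thm:1}}\label{sec:proof}

Step (a) treats two losses, and step (b) deduces the reversed hazard rate order for $n$ losses. Step (c) studies the effect of adding one loss to a sum when $\alpha\le1/2$. From this, step (d) derives Proposition \ref{prop:efron} and the likelihood ratio order for $n$ losses. Step (e) shows that both thresholds are necessary.

\medskip\noindent
(a) \emph{Two losses.} Let $\alpha\le1$, $\beta=1+\alpha$ and $k(v)=(v(1-v))^{-\beta}$. For $a\in[0,1/2]$ and $b=1-a$, let $f_a$ and $F_a$ be the density and the distribution function of $aX_1+bX_2$. For $a>0$ and $x>1$,
\begin{equation}\label{eq:fa}
f_a(x)=\alpha^2(ab)^\alpha x^{-1-2\alpha}K(1/x),\qquad K(t)=\int_{at}^{1-bt}k(v)\dd v .
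\end{equation}
Fix $a\in(0,1/2)$. Differentiating in $a$, with $b=1-a$, and using $k(1-v)=k(v)$, we get
\[
u_a(x):=\partial_a\log f_a(x)=\frac\alpha a-\frac\alpha b-H(1/x),
\qquad H=\frac NK,\qquad N(t)=t\big(k(at)-k(bt)\big).
\]
Note that $N(1)=K(1)=0$ and $K'(t)=-ak(at)-bk(bt)<0$.

We first show that $h=N'/K'$ is U-shaped on $(0,1)$. Put
\[
\rho=\frac{1-at}{1-bt},\qquad w=\frac{k(bt)}{k(at)}=\Big(\frac{a\rho}{b}\Big)^\beta .
\]
Both are strictly increasing in $t$. We have $(vk(v))'=k(v)\big(1-2\beta+\beta/(1-v)\big)$, as well as $(b-a)/(1-at)=b-a/\rho$ and $(b-a)/(1-bt)=b\rho-a$. Hence
\begin{equation}\label{eq:h}
(a+bw)\,h=(2\beta-1)(1-w)+\frac{\beta}{b-a}\Big(\frac a\rho-b+b\rho w-aw\Big).
\end{equation}
Here $1/\rho$ and $\rho w$ are positive multiples of $w^{-1/\beta}$ and $w^{1+1/\beta}$. So $(a+bw)(h-c)$ is convex in $w$ for every constant $c$, and the sublevel sets of $h$ are intervals. Thus there is $t_0\in[0,1]$ such that $h$ decreases before $t_0$ and increases after it.

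Next, $H'=-K'D/K^2$ has the sign of $D=N-hK$. Since $D'=-h'K$ and $D(1)=0$, the function $D$ is non-negative after $t_0$ and increasing before $t_0$. Therefore $H$ is U-shaped, and $u_a$ first increases and then decreases on $(1,\infty)$.

By \eqref{eq:h}, $h$ extends continuously to $(a,t)\in(0,1/2)\times[0,1]$. By Cauchy's mean value theorem on $[t,1]$, each value of $H$ is a value of $h$. So $u_a$ is bounded, locally uniformly in $a$. As $K(0+)=\infty$, l'H\^opital's rule gives
\begin{equation}\label{eq:limit}
H(0+)=h(0)=\alpha\,\frac{a^{-\beta}-b^{-\beta}}{a^{-\alpha}+b^{-\alpha}}>0,
\qquad
u_a(\infty)=\alpha\,\frac{a^{\alpha-1}-b^{\alpha-1}}{a^\alpha+b^\alpha}\ge0 .
\end{equation}

The bound on $u_a$ allows differentiation under the integral sign. Hence $\int_1^\infty u_af_a=0$, and
\[
m_a(x):=\partial_a\log F_a(x)=\frac1{F_a(x)}\int_1^xu_af_a
\qquad\text{satisfies}\qquad m_a'=(u_a-m_a)\frac{f_a}{F_a}.
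\]
On the initial interval where $u_a$ increases, $m_a\le u_a$. On the remaining interval, $u_a\ge u_a(\infty)\ge0$, so $m_a(x)=-\int_x^\infty u_af_a/F_a(x)\le0\le u_a(x)$. Thus $m_a$ is increasing.

Now let $\alpha<1/2$. Integrating the identity
\[
\frac{\mathrm d}{\mathrm dv}\,\frac{2v-1}{(v(1-v))^{\alpha}}=\alpha k(v)+\frac{2-4\alpha}{(v(1-v))^{\alpha}}
\]
over $[at,1-bt]$ shows that, as $t\downarrow0$,
\[
\alpha K(t)=(a^{-\alpha}+b^{-\alpha})t^{-\alpha}-C+o(1),\qquad C=\int_0^1\frac{2-4\alpha}{(v(1-v))^{\alpha}}\dd v>0 .
\]
Also $N(t)=(a^{-\beta}-b^{-\beta})t^{-\alpha}+o(1)$. By \eqref{eq:limit}, $N-H(0+)K\to H(0+)C/\alpha>0$, so $H(t)>H(0+)$ for all small $t$. The U-shaped function $H$ is therefore increasing, and so is $u_a$.

Integrating $m_a$ and $u_a$ over the weight, we conclude for $0<a<a'<1/2$ that
\begin{equation}\label{eq:two}
F_{a'}/F_a\text{ is increasing if }\alpha\le1,\qquad f_{a'}/f_a\text{ is increasing if }\alpha<1/2 .
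\end{equation}
For each $x>1$, the positive numbers $F_a(x)$ and $f_a(x)$ are continuous in $a\in[0,1/2]$. For $f_a$ at $a=0$, use $K(t)\sim(at)^{-\alpha}/\alpha$ as $a\downarrow0$ in \eqref{eq:fa}. Moreover, $f_a(x)$ is continuous in $\alpha$. So \eqref{eq:two} extends to $0\le a<a'\le1/2$, and its second part extends to $\alpha=1/2$.

\medskip\noindent
(b) \emph{The reversed hazard rate order.} Let $\alpha\le1$. By transitivity, we may assume that $\theta$ is obtained from $\eta$ by one transfer between the first two weights. Step (a) and scaling give $\eta_1X_1+\eta_2X_2\lrh\theta_1X_1+\theta_2X_2$. The Pareto distribution function is concave on its support, hence log-concave. Adding the other non-zero terms one at a time and using \eqref{eq:closure}, we obtain $S_\eta\lrh S_\theta$.

\medskip\noindent
(c) \emph{Adding one loss.} For $c>0$, let $q_c$ be the density of $c(X_1-1)$, and let $q=q_1$, so that $q(x)=\alpha(1+x)^{-1-\alpha}$ for $x\ge0$. This step proves the following lemma.

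\begin{lemma}\label{lem:add}
Let $\alpha\le1/2$, $m\ge1$, $c,c_1,\dots,c_m>0$ and $R=q_{c_1}*\dots*q_{c_m}$. On $(0,\infty)$, the function $R'/R$ is U-shaped and the function $R/(q_c*R)$ is decreasing.
\end{lemma}

We need two tools. A \emph{Stieltjes function} has the form $G(\lambda)=d+\int_{[0,\infty)}(\lambda+t)^{-1}\mu(\mathrm dt)$, where $d\ge0$ and $\mu$ is a measure with $\int(1+t)^{-1}\mu(\mathrm dt)<\infty$. It is analytic on $\mathbb C\setminus(-\infty,0]$. For a bounded measurable function $\xi$, put
\[
\mathcal E_\xi(\lambda)=\exp\left(\frac1\pi\int_0^\infty\Big(\frac1{\lambda+s}-\frac1{1+s}\Big)\xi(s)\dd s\right),
\qquad\text{so that}\quad\mathcal E_{\xi_1+\xi_2}=\mathcal E_{\xi_1}\mathcal E_{\xi_2}.
\]
The first tool is classical \citep[Theorems 6.10 and 7.3]{SSV}. The non-zero Stieltjes functions are exactly the positive multiples of the functions $\mathcal E_\xi$ with $0\le\xi\le\pi$. Since $\arg G(-s-\ii\varepsilon)$ is the Poisson integral of $\xi$, we have $\xi(s)=\lim_{\varepsilon\downarrow0}\arg G(-s-\ii\varepsilon)$ for almost every $s>0$. We call $\xi$ the \emph{phase} of $G$.

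The second tool is proved in Appendix \ref{app}. Its level-crossing hypothesis, and the factorization used in its proof, come from the theory of bell-shaped functions of \citet{K20} and \citet{KS22}; see also \citet{S15}.

\begin{lemma}\label{lem:shape}
Let $\Theta:(0,\infty)\to[0,\infty)$ be bounded and differentiable, with $\Theta'(s)>0$ whenever $\Theta(s)\in\{\pi,2\pi,\dots\}$. Let $U\ge0$ be continuous on $(0,\infty)$, and suppose that $\hat U$ is a positive multiple of $\mathcal E_\Theta$ on $(0,\infty)$. Then $U$ is positive and smooth, and there is $x_*\in[0,\infty]$ such that $U'/U$ is decreasing on $(0,x_*)$, and increasing and non-positive on $(x_*,\infty)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:add}]
By scaling, assume $c=1$. Let $g(t)=t^{\alpha-1}e^{-t}/\Gamma(\alpha)$. Then $q(x)=\int_0^\infty te^{-tx}g(t)\dd t$, so
\[
\hat q(\lambda)=\int_0^\infty\frac{tg(t)}{\lambda+t}\dd t
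\]
is a Stieltjes function. Transforming $(1+x)q'=-(1+\alpha)q$ gives $\lambda\hat q'(\lambda)=(\alpha+\lambda)\hat q(\lambda)-\alpha$. The only finite singular point of this linear equation is $0$, so $\hat q$ continues analytically from the lower half-plane across the negative axis. Hence $z(s)=\lim_{\varepsilon\downarrow0}\hat q(-s-\ii\varepsilon)$ is smooth on $(0,\infty)$, and
\begin{equation}\label{eq:ode}
sz'(s)=(\alpha-s)z(s)-\alpha,\qquad\operatorname{Im}z(s)=\pi sg(s)>0 .
\end{equation}

The assumption $\alpha\le1/2$ enters only through the bound
\begin{equation}\label{eq:mod}
|z(s)|\le1 .
\end{equation}
To prove it, let $\Gamma_r$ denote a gamma variable with shape $r$ and unit scale. With independent factors, $X_1-1\laweq\Gamma_1/\Gamma_\alpha$ and $\Gamma_\alpha\laweq B\,\Gamma_{1/2}$, where $B\sim\mathrm{Beta}(\alpha,1/2-\alpha)$, or $B=1$ if $\alpha=1/2$. As $\E[e^{-\lambda/\Gamma_{1/2}}]=e^{-2\sqrt\lambda}$, we get $\hat q(\lambda)=\E[\exp(-2\sqrt\lambda\sqrt{\Gamma_1/B})]$ for $\lambda>0$. This identity extends analytically to $\mathbb C\setminus(-\infty,0]$, where $\operatorname{Re}\sqrt\lambda>0$. So \eqref{eq:mod} holds.

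The phase of $\hat q$ is $\varphi=\arg z\in(0,\pi)$. By \eqref{eq:ode} and \eqref{eq:mod},
\[
s\varphi'=\operatorname{Im}\frac{sz'}{z}=\frac{\alpha\sin\varphi}{|z|}\ge\alpha\sin\varphi>0 .
\]
(The monotonicity of $\varphi$ goes back to \citealp{T77}.) Thus $\hat R$ is a positive multiple of $\mathcal E_\Phi$, where $\Phi(s)=\sum_j\varphi(c_js)$ satisfies $\Phi'>0$ and
\begin{equation}\label{eq:Phi}
s\Phi'(s)\ge\alpha\sum_{j=1}^m\sin\varphi(c_js)\ge\alpha|\sin\Phi(s)| .
\end{equation}
By Lemma \ref{lem:shape}, $R'/R$ is U-shaped.

For the second claim, fix $\kappa>0$. Let $\lambda_0=0$ if $\kappa\le1$, and otherwise let $\lambda_0>0$ solve $\kappa\hat q(\lambda_0)=1$. In both cases
\[
G(\lambda):=\frac{1-\kappa\hat q(\lambda)}{\lambda-\lambda_0}
=\frac{\max\{1-\kappa,0\}}{\lambda}+\kappa\int_0^\infty\frac{tg(t)}{(\lambda_0+t)(\lambda+t)}\dd t
\]
is a Stieltjes function, and it is the Laplace transform of a bounded, positive and continuous function $\gamma$. The function $Z=1-\kappa z$ has negative imaginary part, so $Z=|Z|e^{-\ii\omega}$ with a smooth $\omega\in(0,\pi)$. The boundary value of $G$ is $-Z(s)/(s+\lambda_0)$, so its phase is $\pi-\omega$. By \eqref{eq:ode},
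\[
sZ'=(\alpha-s)Z+s-\alpha(1-\kappa).
\]
Divide by $Z$ and take imaginary parts. Since $s>0$, and $|Z|\ge1-\kappa$ by \eqref{eq:mod}, we obtain
\begin{equation}\label{eq:omega}
s\omega'=\frac{\alpha(1-\kappa)-s}{|Z|}\,\sin\omega<\alpha\sin\omega .
\end{equation}

Let $U=R*\gamma$. Then $\hat U$ is a positive multiple of $\mathcal E_\Theta$ with $\Theta=\Phi+\pi-\omega>0$. Where $\Theta$ is a multiple of $\pi$, we have $|\sin\Phi|=\sin\omega$, and there $\Theta'>0$ by \eqref{eq:Phi} and \eqref{eq:omega}. So Lemma \ref{lem:shape} applies to $U$.

Finally, $V=R-\kappa\,q*R$ satisfies $\hat V=(\lambda-\lambda_0)\hat U$. By uniqueness of Laplace transforms, $U(x)=\int_0^xe^{\lambda_0(x-t)}V(t)\dd t$, that is, $V=U'-\lambda_0U$. Therefore
\[
\{x>0:R(x)/(q*R)(x)>\kappa\}=\{x>0:U'(x)/U(x)>\lambda_0\}.
\]
As $\lambda_0\ge0$, Lemma \ref{lem:shape} shows that this set is empty or an interval with left endpoint $0$. This holds for every $\kappa>0$, so $R/(q*R)$ is decreasing.
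\end{proof}

\noindent
(d) \emph{The likelihood ratio order.} Let $\alpha\le1/2$. We first prove Proposition \ref{prop:efron}. Let $Q$ be the density of $Y=\sum_{i\in I}\theta_i(X_i-1)$ and $R$ the density of $Y'=\sum_{i\notin I}\theta_i(X_i-1)$. Then $f=Q*R$ is the density of $Y+Y'=S_\theta-1$. All three are positive on $(0,\infty)$ and continuously differentiable on $[0,\infty)$. For fixed $t>0$, the probability $\p(Y\le t\mid Y+Y'=x)$ is continuous in $x>0$ and equals $1$ for $x\le t$. For $x>t$, its derivative in $x$ is $J(t)/f(x)$, where
\[
J(t)=\int_0^tQ(y)\big(R'(x-y)-\sigma R(x-y)\big)\dd y,\qquad\sigma=\frac{f'(x)}{f(x)} .
\]
So it suffices to fix $x$ and show that $J\le0$ on $[0,x]$.

Applying Lemma \ref{lem:add} once for each $i\in I$ shows that $R/f$ is a product of positive decreasing functions. Hence $R'(x)/R(x)\le\sigma$. As $R'/R$ is U-shaped, the set $\{v\in(0,x]:R'(v)\le\sigma R(v)\}$ is an interval, and it contains $x$. Consequently $J$ is U-shaped on $[0,x]$. We have $J(0)=0$, and
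\[
J(x)=f'(x)-Q(x)R(0)-\sigma f(x)=-Q(x)R(0)\le0 .
\]
Thus $J\le0$ on $[0,x]$, which proves Proposition \ref{prop:efron}.

To prove $S_\eta\llr S_\theta$, we may again assume that $\theta$ is obtained from $\eta$ by one transfer between the first two weights. Then $\theta_1,\theta_2>0$. Discard the indices $i\ge3$ with $\theta_i=\eta_i=0$. If only two indices remain, step (a) applies. Otherwise take $I=\{1,2\}$ above, and let $Q_0$ be the density of $\eta_1(X_1-1)+\eta_2(X_2-1)$. Since $\eta_1+\eta_2=\theta_1+\theta_2$, step (a) shows that $\psi=Q_0/Q$ is decreasing on $(0,\infty)$. The density of $S_\eta-1$ divided by that of $S_\theta-1$ is
\[
\frac{(Q_0*R)(x)}{(Q*R)(x)}=\E[\psi(Y)\mid Y+Y'=x],
\]
which is decreasing in $x$ by Proposition \ref{prop:efron}. Hence $S_\eta\llr S_\theta$, and so $S_\eta\lhr S_\theta$.

\medskip\noindent
(e) \emph{Necessity.} The map $\theta\mapsto\E[e^{-S_\theta}]$ is symmetric and strictly convex on $\Delta_n$, so each transfer strictly decreases it. Thus $S_\theta$ and $S_\eta$ have different laws. If $\alpha>1$, they have the same finite mean, so $S_\eta\lst S_\theta$ fails, and all three stronger orders fail with it.

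It remains to rule out $S_\eta\lhr S_\theta$ for $1/2<\alpha\le1$. Suppose that it holds, and let $\tau(\theta)=\sum_i\theta_i^\alpha$. Tails of independent regularly varying losses add up asymptotically \citep[Section VIII.8]{F71}, so
\begin{equation}\label{eq:tail}
x^\alpha\,\p(S_\theta>x)\to\tau(\theta)\qquad\text{as }x\to\infty .
\end{equation}
The increasing ratio of the survival functions therefore satisfies
\begin{equation}\label{eq:bound}
1\le\frac{\p(S_\theta>x)}{\p(S_\eta>x)}\le\frac{\tau(\theta)}{\tau(\eta)}\qquad\text{for all }x .
\end{equation}
For $\alpha=1$ the upper bound is $1$, so the two laws coincide, a contradiction. For $1/2<\alpha<1$, as $\lambda\downarrow0$,
\[
1-\E[e^{-\lambda X_1}]=\Gamma(1-\alpha)\lambda^\alpha-\alpha\int_0^1\frac{1-e^{-\lambda x}}{x^{1+\alpha}}\dd x
=\Gamma(1-\alpha)\lambda^\alpha-\frac{\alpha\lambda}{1-\alpha}+O(\lambda^2).
\]
By independence,
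\[
\int_0^\infty e^{-\lambda x}\,\frac{\p(S_\theta>x)}{\tau(\theta)}\dd x
=\frac{1-\E[e^{-\lambda S_\theta}]}{\lambda\,\tau(\theta)}
=\Gamma(1-\alpha)\lambda^{\alpha-1}-\frac{\alpha}{(1-\alpha)\tau(\theta)}+O(\lambda^{2\alpha-1}).
\]
By \eqref{eq:bound}, this is at most the same expression for $\eta$. The leading terms cancel and $2\alpha>1$, so letting $\lambda\downarrow0$ yields $\tau(\theta)\le\tau(\eta)$. But $t\mapsto t^\alpha$ is strictly concave, so each transfer strictly increases $\tau$. This contradiction completes the proof. \qed

\subsection{A few remarks}

\begin{remark}[Tail approximations]
The limit \eqref{eq:tail} suggests approximating $\p(S_\theta>x)$ by $\tau(\theta)x^{-\alpha}$. By Corollary \ref{cor:1}, this approximation is an upper bound at every threshold if $\alpha\le1/2$. If $1/2<\alpha\le1$ and $\theta$ has at least two positive entries, then \eqref{eq:cew} and step (e) with $\eta=(1,0,\dots,0)$ show that it understates the risk at some threshold.
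\end{remark}

\begin{remark}[Stable distributions]
\citet{S11} proved that, for a positive $\alpha$-stable variable $Z$, the density of $\log Z$ is log-concave if and only if $\alpha\le1/2$. This property is equivalent to $Z\llr cZ$ for all $c\ge1$. Theorem \ref{thm:1} (i) is a finite-sample counterpart of that result, and it gives back the sufficiency part. Indeed, let $M_n$ be the mean of $n$ iid Pareto losses with $\alpha\le1/2$. For $c\ge1$, we have $M_n\llr M_{\lceil cn\rceil}$. After multiplication by $n^{1-1/\alpha}$, the two sides converge in law to a positive stable variable $Z$ and to $c^{1/\alpha-1}Z$, and $\llr$ is preserved in the limit.
\end{remark}

\begin{remark}[Super-Pareto distributions]\label{rem:super}
A super-Pareto loss is an increasing, convex and non-constant function of a $\mathrm{Pareto}(1)$ loss. Neither of our theorems extends to this whole class. The following example approximates a loss with mass at infinity, a device also used by \citet{M25}. Let $Y_1,Y_2\sim\mathrm{Pareto}(1)$ be independent, let $X_i=Y_i+L\max\{Y_i-2,0\}$, and let $Z_1,Z_2$ be iid with the law of $Y_1$ given $Y_1\le2$. For $x\in[1,2]$ and $a\in(0,1)$, we have $\p(X_1\le x)=1-1/x$ and
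\[
\p(aX_1+(1-a)X_2\le x)\to\tfrac14\,\p(aZ_1+(1-a)Z_2\le x)\qquad\text{as }L\to\infty .
\]
At $x=2-\varepsilon$, the limit is $1/4-O(\varepsilon^2)$, whereas $1-1/x\le1/2-\varepsilon/4$. For small $\varepsilon$, their ratio is thus larger at $2-\varepsilon$ than at $2$. Hence $X_1\lrh aX_1+(1-a)X_2$ fails for large $L$.

Moreover, the variables $aZ_1+(1-a)Z_2$ for $a=1/2$ and $a=1/3$ have equal means and different variances, so their distribution functions cross. For large $L$, even \eqref{eq:maj} then fails. So the majorization question in Remark 4 of \citet{CEW} has a negative answer for general super-Pareto losses.
\end{remark}

\begin{remark}[Majorization in Theorem \ref{thm:2}]
The single loss in Theorem \ref{thm:2} cannot be replaced by an arbitrary less diversified portfolio. Let $F(x)=(1+x)/3$ on $[0,1]$ and $F(x)=1-1/(3x)$ for $x\ge1$. This $F$ satisfies both assumptions. For $0\le x\le a\le1/2$ with $a>0$,
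\[
\p(aX_1+(1-a)X_2\le x)=\frac19\left(1+\frac{x+x^2/2}{a(1-a)}\right).
\]
The ratio of the values for $a=1/2$ and $a=1/3$ equals $1$ at $x=0$ and is below $1$ for small $x>0$, so it is not increasing.
\end{remark}

\section{Conclusion}\label{sec:concl}

For iid Pareto losses, the penalty for diversification has two regimes. If $1/2<\alpha\le1$, a more diversified portfolio is larger in the reversed hazard rate order, but never in the hazard rate order. If $\alpha\le1/2$, it is larger in the likelihood ratio order. We leave open which other marginal distributions obey the likelihood ratio comparison, and under which forms of dependence any of the three orders persists.

\appendix
\section{Proofs of the remaining results}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:shape}]
The function $\Theta$ cannot come down to a level $j\pi$, $j\ge1$, from above. Since it is also bounded, there are $m\ge0$ and $r_1,\dots,r_m\ge0$ such that $\{\Theta>j\pi\}$ equals $(r_j,\infty)$ for $j\le m$ and is empty for $j>m$. Then $\xi=\Theta-\pi\sum_j\id_{(r_j,\infty)}$ takes values in $[0,\pi]$. As $\mathcal E_{\pi\id_{(r,\infty)}}(\lambda)=(1+r)/(\lambda+r)$, we get
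\[
\hat U(\lambda)=\left(d+\int_{[0,\infty)}\frac{\mu(\mathrm dt)}{\lambda+t}\right)\prod_{j=1}^m\frac1{\lambda+r_j},
\]
where the first factor is a non-zero Stieltjes function. Let $e_j(x)=e^{-r_jx}$, and put
\[
U_0(x)=\int e^{-tx}\mu(\mathrm dt),\qquad U_1=d\,e_1+e_1*U_0,\qquad U_j=e_j*U_{j-1}\quad(2\le j\le m).
\]
By uniqueness of Laplace transforms, $U=U_m$; if $m=0$, then necessarily $d=0$. If $\mu\ne0$, then $U_0$ is positive, smooth, decreasing and log-convex, so it has the asserted property with $x_*=0$. If $\mu=0$, the same is true of $U_1$, and we start the induction there.

Suppose that $U_{j-1}$ has the property with the point $x_*$. Since $U_j'+r_jU_j=U_{j-1}$, the positive function $U_j$ is smooth. Writing $y_j=U_j'/U_j=U_{j-1}/U_j-r_j$ and $y_{j-1}=U_{j-1}'/U_{j-1}$, we find
\begin{equation}\label{eq:y}
y_j'=\frac{U_{j-1}}{U_j}(y_{j-1}-y_j),\qquad
\big(e^{r_jx}U_j\,(y_{j-1}-y_j)\big)'=e^{r_jx}U_j\,y_{j-1}' .
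\end{equation}
On $(0,x_*)$, which is empty if $j=1$, the function $U_{j-1}$ is log-concave. There
\[
\frac{U_j(x)}{U_{j-1}(x)}=\int_0^xe^{-r_jt}\,\frac{U_{j-1}(x-t)}{U_{j-1}(x)}\dd t
\]
is increasing, so $y_j$ is decreasing. On $(x_*,\infty)$ we have $y_{j-1}'\ge0$. By the second identity in \eqref{eq:y}, the set $\{x>x_*:y_{j-1}(x)>y_j(x)\}$ equals $(x_{**},\infty)$ for some $x_{**}\in[x_*,\infty]$. By the first identity, $y_j$ decreases on $(x_*,x_{**})$ and increases on $(x_{**},\infty)$, where also $y_j<y_{j-1}\le0$. So $U_j$ has the property with the point $x_{**}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Let $F$ be the common distribution function. By inverted concavity, $F$ is locally Lipschitz on $(0,\infty)$, and its right derivative $p$ makes $x^2p(x)$ increasing.

First let $n=2$, with weights $a,b>0$, and let $G$ be the distribution function of $S=aX_1+bX_2$. As in the proof of Theorem 1 of \citet{CHSZ}, we split $\{S\le x\}$ according to which loss, if any, exceeds $x$. For $x>0$, this gives $G=F^2+I_a+I_b$, where
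\[
I_a(x)=\int_{[0,x]}\left(F\Big(\frac{x-ay}{b}\Big)-F(x)\right)\mathrm dF(y).
\]
Splitting instead according to which loss is smaller shows that $S$ has the density $g_a+g_b$ on $(0,\infty)$, where
\[
g_a(x)=\frac1b\int_{[0,x]}p\Big(\frac{x-ay}{b}\Big)\dd F(y).
\]
The terms $I_b$ and $g_b$ are obtained by interchanging $a$ and $b$. The functions $F$ and $G$ are right-continuous and vanish on the same set. So $G/F$ is increasing provided that $g_a+g_b\ge(p/F)G$ at each $x>0$ with $F(x)>0$.

The assumptions are invariant under scaling, so we may take $x=1$. Let $r=p(1)/F(1)$. It suffices to prove
\begin{equation}\label{eq:wing}
g_a(1)-rI_a(1)\ge b\,p(1)F(1).
\end{equation}
Indeed, adding the same inequality with $a$ and $b$ interchanged, and using $p(1)F(1)=rF(1)^2$, gives $g_a(1)+g_b(1)\ge rG(1)$.

With $y$ and $z$ linked by $ay+bz=1$, we have
\[
g_a(1)-rI_a(1)=\frac{F(0)}{b}\,p(1/b)+\int_1^{1/b}p(z)\Big(\frac{p(y)}a-rF(y)\Big)\dd z .
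\]
Log-concavity gives $p(y)\ge rF(y)$ for $0<y<1$, so the bracket is non-negative. We may therefore bound $p(z)$ from below by $p(1)z^{-2}$ on $[1,1/b]$, including in the first term. Returning to an integral over $y$ by Fubini's theorem, we obtain
\[
g_a(1)-rI_a(1)\ge p(1)\int_{[0,1]}\left(\frac1{bz^2}-r\Big(1-\frac1z\Big)\right)\mathrm dF(y)
=b\,p(1)F(1)+p(1)\int_{[0,1]}\chi\dd F,
\]
where
\[
\chi(y)=\frac{b}{(1-ay)^2}-b-r\,\frac{a(1-y)}{1-ay}
\]
is increasing on $[0,1]$. Log-concavity also gives $F(y)/F(1)\le F_0(y):=e^{-r(1-y)}$ on $[0,1]$. Regard $F_0$ as a distribution function on $[0,1]$ with an atom at $0$. Then, integrating the last term of $\chi$ by parts,
\[
\frac1{F(1)}\int_{[0,1]}\chi\dd F\ge\int_{[0,1]}\chi\dd F_0
=r\int_0^1\left(\frac{b^2}{(1-ay)^2}-b\right)F_0(y)\dd y .
\]
The last bracket is increasing and has integral zero over $[0,1]$, and $F_0$ is increasing. By Chebyshev's integral inequality, the right-hand side is non-negative. This proves \eqref{eq:wing} and the case $n=2$.

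For $n>2$ we use induction, and we may assume that all weights are positive. By the induction hypothesis, $(1-\theta_1)X_2\lrh\sum_{i\ge2}\theta_iX_i$. The case $n=2$ and \eqref{eq:closure} give
\[
X_1\lrh\theta_1X_1+(1-\theta_1)X_2\lrh\sum_{i=1}^n\theta_iX_i .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
(i) If only one weight is positive, take $W=1$. Otherwise let $f$ be the continuous density of $S_\theta$. By Theorem \ref{thm:1} with $\eta=(1,0,\dots,0)$, the function $x^{1+\alpha}f(x)$ is increasing, and it vanishes for $x<1$. So $f(x)=\alpha x^{-1-\alpha}\int_{[1,x]}w^\alpha\nu(\mathrm dw)$ for a measure $\nu$ on $[1,\infty)$. Integrating over $x$ shows that $\nu$ has mass one. Then $f$ is the density of $WX$ with $W\sim\nu$ independent of $X$.

(ii) By (i), $x^\alpha\p(S_\theta>x)=\E[\min\{W,x\}^\alpha]$ is increasing. It equals $1$ at $x=1$ and tends to $\tau(\theta)$ by \eqref{eq:tail}. At $x=\VaR_p(S_\theta)$, it equals $(\VaR_p(S_\theta)/\VaR_p(X))^\alpha$, because $\VaR_p(X)=(1-p)^{-1/\alpha}$.

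(iii) Let $T=\sum_i\theta_iX_i\id_{A_i}$. Condition on the set of events that occur, and apply (i) to the corresponding normalized weights; if no event occurs, take the factor to be $0$. This gives $T\laweq WX$ with $W$ independent of $X$ and $\sum_i\theta_i\id_{A_i}\lst W$. For $x\ge1$, the ratio in (iii) is $\E[\min\{W,x\}^\alpha]/\p(A)$, which is increasing. At $x=1$, it is at least $\E[\min\{W,1\}]/\p(A)\ge1$. Its limit follows from \eqref{eq:tail} under the same conditioning.
\end{proof}

\end{document}
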